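# Off-Belief Learning Without a Last Move: A Sharp Worst-Case Threshold for Uniqueness and Computability

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-belief learning (OBL) is used for zero-shot coordination because, in turn-based Dec-POMDPs of bounded length, it defines one policy at every temperature $T>0$. We determine how far this guarantee extends to discounted games, modeled as finite-state games that continue after each move with probability at most $\gamma$ and end with a payoff in $[0,1]$. There is a critical temperature $T^*(\gamma)$, given by a one-dimensional martingale problem. It is asymptotic to $\gamma/2$ as $\gamma\to0$ and to $(8(1-\gamma))^{-1/2}$ as $\gamma\to1$. Above it, every game and full-support starting policy have a unique OBL policy, which can be computed. At every temperature below it, some two-player game with a memoryless starting policy has a continuum of OBL policies, none of which can be computed to within a certain constant error. A uniform starting policy does not prevent failure at low temperature. For every $\gamma\in(0,1)$ there is a game in which every nearly optimal *grounded* policy is uncomputable. In a toy game of unbounded length, level-1 OBL also admits the incompatible cheap-talk conventions that it was designed to exclude.

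## 1. Introduction

Zero-shot coordination (ZSC) asks for learning rules whose independent runs can play well together (Hu et al., 2020). The most direct way to obtain such a rule is to pose a problem with only one solution. Off-belief learning (Hu et al., 2021) takes this route. An OBL agent explains the past using a fixed policy $\pi_0$ and predicts the future using the policy being learned. Each decision then depends only on later decisions, and backward induction gives a unique policy for any $\pi_0$ and any temperature. This is Theorem 1 of Hu et al. For uniform $\pi_0$ and vanishing temperature the result is an *optimal grounded policy*, their formalization of good play without conventions.

Backward induction needs a last move, and Hu et al. assume that the game has bounded length. The assumption looks technical. In a discounted game, cutting off the distant future barely changes the return of any policy, and nearly optimal self-play policies can be found by truncation.

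But consider a signaling game in which Bob guesses Alice's pet after seeing a light that she controls. Suppose that, with small probability, Alice must then guess what Bob guessed, after which Bob may have to guess what Alice guessed, and so on. A grounded Bob thinks the light says nothing about the pet. He will still follow it if he expects Alice to follow it, and she will if she expects the same of him. Knowing this, Alice uses the light to signal. Nobody draws an inference from a past action, yet the team has an arbitrary convention.

In this paper we ask when OBL stays unique without a last move, and what can happen when it does not. We identify the exact worst-case critical temperature $T^*(\gamma)$. Above it, the OBL equations are a contraction (Theorem 1). At each temperature below it, for a suitable game and non-uniform $\pi_0$, they have a continuum of solutions and no computable one (Theorem 2). Uniqueness and computability therefore fail at the same point.

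We then turn to uniform $\pi_0$. For every discount factor we construct a finite game in which no algorithm produces a policy that is nearly optimal, under grounded beliefs, at every history (Theorem 3). Finally, we analyze the signaling game above (Theorem 4). A variant of it shows that capping the length does not resolve the ambiguity, since the convention selected can depend on whether the cap is even or odd.

## 2. Related Work

Our starting point is the uniqueness theorem of Hu et al. (2021), and our toy game extends their pet-and-light game. Cui et al. (2022) address distribution shift in OBL training. Treutlein et al. (2021) show that a different ZSC method, other-play, can have incompatible optima. We know of no earlier analysis of the uniqueness or computability of OBL in games of unbounded length.

High temperature is a familiar source of uniqueness. The closest result in ZSC is by Forkel et al. (2025). They show that entropy-regularized policy gradient in a finite-horizon Dec-POMDP has a unique stationary point above some game-dependent threshold. Uniqueness conditions are also known for logit fixed points (Wang, 2026), dynamic discrete games (Blevins & Jeong, 2026) and time-inconsistent MDPs (Cao & Wang, 2026). These results concern other equations. Our threshold is independent of the numbers of players, states and actions, and has a matching lower bound for every $\gamma$. The upper bound uses an idea from differential privacy: adaptively chosen biased coins are the worst case for a sequence of softmax choices (Dong et al., 2020). Lemma 1 is an infinitesimal form of that reduction.

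An OBL agent resembles the time-inconsistent planner of Strotz (1955), and such planners can have many equilibria over an infinite horizon (Krusell & Smith, 2003). In OBL all agents share one payoff and one discount factor, so the disagreement comes only from beliefs.

Exact threshold questions for discounted POMDPs are undecidable (Madani et al., 2003), and exact best responses in discounted repeated games can be uncomputable (Nachbar & Zame, 1996). In both settings truncation still gives approximately optimal play, whereas our lower bound survives a constant error. Our construction borrows three ideas: probabilistic checking of counter machines (Condon & Lipton, 1989), moves that act as gates (Daskalakis et al., 2023), and recursively inseparable sets as a way to make every solution uncomputable (Hanf, 1974).

## 3. Background

**Games.** We consider turn-based Dec-POMDPs with finitely many states, actions and observations. As in Hu et al., a player's action-observation history (AOH) consists of her observations and all actions so far. For $\gamma\in(0,1)$, a *$\gamma$-game* ends after each move with probability at least $1-\gamma$, whatever the state and action. Its only reward is a final payoff in $[0,1]$. It is *rational* if all its probabilities and payoffs are rational.

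A game with discount $\gamma$ and per-step rewards in $[0,1]$ becomes a $\gamma$-game if we stop with probability $1-\gamma$ after each move and pay the current reward. This preserves beliefs and multiplies values by $1-\gamma$. Our temperature $T$ thus corresponds to $T/(1-\gamma)$ in the discounted game.

**Secret moves.** Public actions can simulate secret ones. The mover privately sees a fresh uniform key in $\mathbb Z_{|A|}$, where $A$ is the action set. The *effect* of her public action is its sum with the key. If $\pi_0$ draws effects from a fixed distribution, then under $\pi_0$ the public action tells her partner nothing about the effect. Such a $\pi_0$ is memoryless, and the uniform policy is an example. We name secret moves by their effects. Our proofs allow all other policies to use keys and public actions arbitrarily.

**Off-belief learning.** Throughout, $\pi_0$ has full support and $h$ ranges over the possible AOHs of the player to move. Let $\mathcal B_{\pi_0}(\tau|h)$ be the posterior over trajectories under $\pi_0$. Let $q^\pi(\tau,a)$ be the expected payoff when $a$ is played at $\tau$ and everyone follows $\pi$ afterwards. Define

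$$Q^\pi(h,a)=\sum_\tau \mathcal B_{\pi_0}(\tau|h)\,q^\pi(\tau,a).$$

An *OBL policy* at temperature $T$ satisfies, at every $h$,

$$\pi(a|h)\propto\exp\big(Q^\pi(h,a)/T\big).\tag{1}$$

These are Equations 2 and 3 of Hu et al. *Level 1* means that $\pi_0$ is uniform.

**Grounded policies.** For uniform $\pi_0$, call $\pi$ a *$\delta$-optimal grounded policy* if at every $h$

$$\sum_a\pi(a|h)Q^\pi(h,a)\ge\max_aQ^\pi(h,a)-\delta .$$

The case $\delta=0$ is the optimal grounded policy of Hu et al. A level-1 OBL policy is $(T\log|A|)$-optimal, since softmax maximizes expected value plus $T$ times entropy.

**Computability.** A policy is *$\delta$-computable* if some algorithm, given $h$, outputs a rational distribution within total variation distance $\delta$ of $\pi(\cdot|h)$.

## 4. Off-Belief Learning Without a Last Move

### 4.1 The Critical Temperature

Let $X_1,X_2,\ldots$ be a random sequence in $\{0,1\}$, and let

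$$M_n=\sum_{j\le n}\big(X_j-\Pr(X_j=1\mid X_1,\dots,X_{j-1})\big).$$

Let $N\ge0$ be independent of the sequence, with $\Pr(N\ge n)=\gamma^n$. The critical temperature is

$$T^*(\gamma)=\sup\ \mathbb E|M_N|,$$

where the supremum is over all laws of the sequence.

**Proposition 1.** *For all $\gamma\in(0,1)$,*

$$\frac{\gamma}{2\sqrt{1-\gamma^2}}\le T^*(\gamma)\le\min\left\{\frac{\gamma}{2\sqrt{1-\gamma}},\ \frac12+\sqrt{\frac{\gamma}{8(1-\gamma)}}\right\}.$$

Proof in Appendix A. The ratio of the two bounds tends to one as $\gamma\to0$ and as $\gamma\to1$.

### 4.2 Properties of Off-Belief Learning

**Theorem 1.** *For every $\gamma$-game, full-support $\pi_0$ and $T>0$, the OBL policies form a nonempty set that is compact and connected under pointwise convergence. If $T>T^*(\gamma)$, there is exactly one. If in addition the game is rational and $\pi_0$ and $T$ are computable, this policy can be computed to any precision.*

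**Theorem 2.** *Let $\gamma\in(0,1)$ and $0<T<T^*(\gamma)$. There are a rational two-player $\gamma$-game, a memoryless rational full-support $\pi_0$, and $\delta>0$ such that there is a continuum of OBL policies at temperature $T$ and none of them is $\delta$-computable.*

Proofs in Appendix A. For long effective horizons, the safe range of temperatures is very high. At $\gamma=0.999$ we have $T^*>11$, and above that temperature any two actions have probabilities within a factor $1.1$ of each other.

### 4.3 Optimal Grounded Policies

Theorem 2 uses a non-uniform $\pi_0$. One might hope that grounded beliefs behave better, or that some other algorithm could find a good grounded policy. The next theorem rules out a general guarantee of either kind.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are a rational two-player $\gamma$-game and $\delta>0$ such that no $\delta$-optimal grounded policy is $\delta$-computable. This covers all optimal grounded policies and all level-1 OBL policies with $T\le\delta/\log|A|$.*

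Proof in Appendix A. Optimal grounded policies do exist, as limit points of level-1 OBL policies when $T\to0$. By contrast with Theorem 3, a policy whose self-play return is within $\epsilon$ of optimal can always be computed. It suffices to search the deterministic policies for the first $H$ moves, where $\gamma^H\le\epsilon$.

The difficulty is already present at the first move.

**Corollary 1.** *In Theorems 2 and 3, the game can be chosen so that no algorithm, given a rational initial state distribution, always outputs an opening-move distribution within $\delta$ of that of some solution. A solution is an OBL policy in Theorem 2 and a $\delta$-optimal grounded policy in Theorem 3.*

## 5. Conventions in a Toy Environment

Alice sees a uniform pet $x_0\in\{\pm1\}$ and sets a public light $\ell\in\{\pm1\}$. Then Bob and Alice alternately make secret guesses $x_1,x_2,\ldots\in\{\pm1\}$, with Bob first. After guess $n$ the game ends with probability $1-\gamma$ and pays

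$$(1-\beta)\,\mathbf 1[x_n=x_{n-1}]+\beta\,\mathbf 1[x_n=(-1)^n\ell].$$

In the game *capped at $H$*, guess $H$ always ends the game.

**Theorem 4.**

*(a) Let $\beta=0$ and $0<T<\gamma(1-\gamma)/2$. The uncapped game has two level-1 OBL policies in which Alice signals the pet with opposite codes. As $T\to0$, their self-play returns tend to $1$ and their cross-play return tends to $0$. Under every cap, the level-1 OBL policy is uniform and earns $1/2$.*

*(b) Let $0<\beta<\gamma/(1+\gamma)$. The game capped at $H$ has a unique optimal grounded policy, with return at least $1-\beta$. In that game, the policies for caps $H$ and $H+1$ earn at most $\beta$ in cross-play.*

Proof in Appendix A. In (a), the probability $\gamma$ of a second guess can be arbitrarily small. Part (b) lies entirely within the bounded-length setting of Hu et al. Two designers can obtain opposite conventions although their games differ only on an event of probability at most $\gamma^{H-1}$.

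Fixing $\ell=1$ and deleting Alice's first move gives a $\gamma$-game, to which the construction in (a) still applies. So uniform $\pi_0$ already loses uniqueness for $T<\gamma(1-\gamma)/2$, a bound asymptotic to $T^*(\gamma)$ as $\gamma\to0$.

## 6. The Polling Game

Theorems 2 and 3 share one construction. Each mover believes that she is being paid to predict a poll of the next few moves. Below $T^*$, a poll can turn a slight lean in those moves into a larger lean in her own. Meanwhile, the posterior odds of some hidden bits store the counters of a machine. If the machine halts, its output is passed back through the polls to the start of the game.

**Polls.** A *poll* of depth $d$ has a rational *ballot* $p(w)\in(0,1)$ for each word $w$ over $\{\pm1\}$ of length less than $d$. It also has a rational *result* $f(w)\in[-1,1]$ for each word of length at most $d$. To run it, start with the empty word. Stop if the word has length $d$. Otherwise stop with probability $1-\gamma$, or else append a vote and repeat. The outcome is the result of the final word.

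The *mirror* of a poll has ballots $1-p(-w)$ and results $-f(-w)$. The *short poll* has depth one, ballot $1/2$, $f(\emptyset)=0$ and $f(x)=x/4$.

Let $s\in\{\pm1\}$ and $u>0$. A random vote on ballot $p$ *leans $u$ toward $s$* if its odds of being $s$ are at least $e^{u/T}$ times those of a vote with $\Pr(+1)=p$. On ballot $1/2$, this means $s\,\mathbb E[\text{vote}]\ge\tanh(u/2T)$.

A poll is an *amplifier*, with constants $g>1$ and $u_0\in(0,1/8]$, if the following holds for both $s$ and all $u\in(0,u_0]$. Run the poll or its mirror, each with probability $1/2$. If every vote leans $u$ toward $s$ conditionally on everything before it, then

$$s\,\mathbb E[\text{outcome}]\ge gu.$$

Lemma 2 shows that amplifiers exist whenever $T<T^*(\gamma)$.

**The machine.** A counter machine has finitely many counters $c_k\ge0$ and three kinds of instruction.

- INC increments a counter.
- TEST takes branch $0$ if a counter is zero. Otherwise it decrements the counter and takes branch $1$.
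- HALT$(s)$ stops with output $s\in\{\pm1\}$.

Counter machines compute all partial recursive functions (Minsky, 1967), and there are disjoint recursively enumerable sets that no recursive set separates (Rogers, 1967). Hence there is a machine $U$, with input $m$ in its first counter and the others zero, such that no total computable function agrees with $U$ on all inputs where $U$ halts.

We put a loader before $U$, using one extra instruction, COIN. Its branch $1$ leads to an INC of the first counter and back to COIN. Its branch $0$ starts $U$.

**Setup.** Fix a rational $\gamma$, an amplifier of depth $d$, and integers $K$ and $B$ to be chosen later. Let $\mathcal P$ consist of $1/2$ and all ballots of the amplifier and its mirror. Let $L$ be a common multiple of their denominators.

Two players alternate secret moves. Before each move a ballot $p\in\mathcal P$ is shown. There are $L$ voting actions, of which $pL$ vote $+1$ and the rest vote $-1$. There are also one or more copies of a *reset* action $\star$.

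Play is divided into *blocks* of $B$ moves, one block per instruction executed. The instruction and the position $j\in\{1,\dots,B\}$ are public. The hidden state has a fixed bit $z_k$ for each counter, and a *slot* that is empty or holds a running poll. Initially the slot is empty, the ballot is $1/2$, and the bits are independent with odds $1/K$ of being $1$.

**Rules.** A move has four steps.

1. *Action.* A reset empties the slot. A vote into a running poll is appended to its word. A vote $x$ into an empty slot opens a poll with empty word and *prediction* $\sigma=x$. If $j\le B-d$, this poll is the amplifier or its mirror, chosen by a hidden fair coin. Otherwise it is the short poll.

2. *Stopping.* The game ends with probability $1-\gamma$, or surely if the word has reached the depth of its poll. The payoff is $0$ after a reset and $(1+\sigma f(w))/2$ after a vote. In a HALT$(s)$ block the first move always ends the game, and a vote $x$ into an empty slot instead pays $(1+sx/4)/2$.

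3. *Machine step, only when $j=B$.* A public fair coin $b\in\{0,1\}$ selects the branch, and INC ignores it. The game survives with the probability in the table, where $k$ is the counter concerned. Otherwise it ends with payoff $1/2$. If the instruction is TEST and $z_k\ne b$, any running poll is secretly *voided*, meaning that its results are replaced by $0$.

4. *Next ballot.* This is the running poll's $p(w)$, or uniform on $\mathcal P$ if the slot is empty.

| Instruction | Survival if $z_k=0$ | Survival if $z_k=1$ |
|---|---|---|
| INC | $K^{-2}$ | $1$ |
| TEST, $b=1$ | $1$ | $K^{-2}$ |
| TEST, $b=0$ | $K^{-2}$ | $K^{-2}$ |
| COIN | $1$ | $1$ |

This is a rational $\gamma$-game with finitely many states. We identify a block with the sequence of public coins before it. It is *faithful* if every earlier TEST took the branch that the machine would take. A *stage* is a block together with a position in it.

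## 7. Conclusion and Future Work

The uniqueness of OBL at every temperature depends on having a last move. With discounting alone, uniqueness and computability are guaranteed above $T^*(\gamma)$ and can both fail at every temperature below it. Grounded beliefs prevent agents from reading conventions into past actions, but a convention can still be sustained by expectations about future actions. These are worst-case results, and they do not contradict the guarantees for bounded games such as Hanabi.

We leave two cases open. One is $T=T^*(\gamma)$. The other is the exact uniqueness threshold when $\pi_0$ must be uniform. We have determined it asymptotically as $\gamma\to0$, but for $\gamma\ge1/2$ our results only place it between $1/8$ and $T^*(\gamma)$.

## A. Proofs of Theorems

We begin with five lemmas. The first two concern $T^*$, and the other three analyze the polling game. Define

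$$(Wv)(x)=\max_{p\in[0,1]}\big[p\,v(x+1-p)+(1-p)\,v(x-p)\big],$$

$$v_0(x)=|x|,\qquad v_{d+1}(x)=(1-\gamma)|x|+\gamma\,(Wv_d)(x).$$

**Lemma 1.** *We have $(Wv_d)(x)\ge|x|$ and $\sup_dv_d(0)=T^*(\gamma)$. If $\xi$ has mean zero and takes values in an interval of length one, then $\mathbb E\,v_d(x+\xi)\le(Wv_d)(x)$.*

*Proof.* By induction, $v_d$ is convex and $Wv_d\ge v_d\ge|x|$. By dynamic programming, $v_d(x)$ is the maximum of $\mathbb E|x+M_{N\wedge d}|$ over all laws. For each law, $\mathbb E|M_n|$ is nondecreasing and at most $n$, so $\mathbb E|M_{N\wedge d}|$ increases to $\mathbb E|M_N|$. Hence $\sup_dv_d(0)=T^*$.

The interval containing $\xi$ contains $0$, so it is $[-p,1-p]$ for some $p\in[0,1]$. Bound $v_d(x+\cdot)$ by its chord over this interval and take expectations. ∎

**Lemma 2.** *If $0<T<T^*(\gamma)$, an amplifier exists.*

*Proof.* Choose $d$ and a law with $\mathbb E|M_{N\wedge d}|>T$. Identify $X_j=1$ with the vote $+1$. By continuity we may take the conditional probabilities $p(w)$ to be rational and in $(0,1)$.

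For real $u$, let $V_u(w)$ be the expected outcome from word $w$ when the odds of $+1$ in each vote are multiplied by exactly $e^{u/T}$. Write

$$F(u)=V_u(\emptyset),\qquad \Delta(w)=V_0(w{+})-V_0(w{-}).$$

Let $P(w)$ be the product of the untilted vote probabilities along $w$. Differentiating the likelihood of the final word gives the first equality below. Differentiating the recursion for $V_u$ gives the second:

$$T F'(0)=\mathbb E[f\,M_{N\wedge d}]=\sum_{|w|<d}\gamma^{|w|+1}P(w)\,p(w)(1-p(w))\,\Delta(w).\tag{2}$$

Taking $f=\operatorname{sign}M$ gives $F'(0)>1$.

Each $\Delta(w)$ is a nonzero linear functional of $f$, since the coefficient of $f(w{+})$ is at least $1-\gamma$. Perturb $f$ to rational values in $[-1,1]$ so that every $\Delta(w)\ne0$ and still $F'(0)>1$. Wherever $\Delta(w)<0$, exchange the two subtrees below $w$ and replace $p(w)$ by $1-p(w)$. This changes the sign of one term of (2) and only relabels the others. We may therefore assume that $F'(0)>1$ and that every $\Delta(w)>0$.

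For small $|u|$ we now have $V_u(w{+})>V_u(w{-})$ for all $w$. By backward induction on $w$, votes that lean $u$ toward $s$ give $s\,\mathbb E[\text{outcome}]\ge sF(su)$. In the mirror, the negated votes lean $u$ toward $-s$ on the original ballots, so $s\,\mathbb E[\text{outcome}]\ge-sF(-su)$. The average of the two bounds is

$$\tfrac12\big(F(u)-F(-u)\big)=F'(0)u+o(u).$$

Choose $g\in(1,F'(0))$ and a sufficiently small $u_0$. ∎

In the next three lemmas, $\pi_0$ draws effects from a fixed full-support distribution that resets with probability at least $1-\eta$, where $\eta\le1/2$.

**Lemma 3.** *At every AOH of the polling game, the belief $\mathcal B_{\pi_0}$ has these properties.*

*(i) The bits $z_k$ are independent of whether the slot is empty. In a faithful block with counter values $c_k$, the odds of $z_k=1$ are $K^{2c_k-1}$.*

*(ii) The slot is nonempty with probability at most $2\eta|\mathcal P|/\gamma$.*

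*Proof.* (i) A trajectory is determined by $z$, the public coins, and the remaining variables $y$ (keys, actions, mirror coins and ballots). Voiding affects only payoffs. So the probability of a trajectory is a function of $(z,\text{coins})$ times a function of $(y,\text{coins})$. The AOH and the emptiness of the slot depend only on $(y,\text{coins})$, and the AOH includes the coins. This gives independence. By the table, an increment multiplies the odds of $z_k=1$ by $K^2$, a decrement multiplies them by $K^{-2}$, and nothing else changes them.

(ii) The slot is empty at the first move. Later, it is empty exactly when the partner has just reset. Fix the trajectory up to the drawing of the partner's last key. The probability of her observed public action, and of any machine step, is the same for every effect. Apart from these common factors, the probability of resetting, surviving step 2 and showing the observed ballot is at least $(1-\eta)\gamma/|\mathcal P|$. The corresponding probability for voting is at most $\eta$. The ratio of the second to the first is at most $2\eta|\mathcal P|/\gamma$. Sum over the earlier trajectories. ∎

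**Choice of parameters.** Let $t_0=\tanh(u_0/2T)$ and choose an integer $K\ge2/t_0$. Put

$$u_1=\min\Big\{u_0,\frac{\gamma}{16K^2(K+1)}\Big\},\qquad u_{i+1}=\min\Big\{u_i,\frac\gamma8\tanh\frac{u_i}{2T}\Big\}\quad(1\le i<d).$$

Let $g'=(1+g)/2$. Choose an integer $r\ge1$ with $(g')^ru_d\ge u_0$, and let $B=(r+1)d$. Finally choose a rational $\eta\in(0,1/2]$ so that $\varepsilon=2\eta|\mathcal P|/\gamma+d\eta$ satisfies

$$2\varepsilon\le\min\{1,g-g'\}\,u_d.\tag{3}$$

None of these choices depends on $L$ or on the number of reset actions.

Say that $\pi$ *leans $u$ toward $s$ at $h$* if its vote does so conditionally on not resetting. A stage leans $u$ toward $s$ if $\pi$ does so at all of its AOHs. Say that $h$ has *margin $u$ toward $s$* if $Q^\pi(h,a)-Q^\pi(h,a')\ge u$ whenever $a$ votes $s$ and $a'$ votes $-s$. Call $\pi$ *responsive at $h$* if, for both $s$ and all $u\in[u_d,u_0]$, margin $u$ toward $s$ implies leaning $u$ toward $s$.

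**Lemma 4.** *Suppose $\pi$ resets with probability at most $\eta$ at every AOH, and is responsive throughout some faithful block. The first stage of this block leans $u_0$ toward $s$ in each of these cases:*

*(a) its instruction is HALT$(s)$;*

*(b) its instruction is INC or TEST, and the first stage of every faithful successor block leans $u_0$ toward $s$.*

*Proof.* Fix an AOH $h$ in the block and an action $a$ that votes $x$. Consider an idealized experiment in which the belief is conditioned on an empty slot, and every later move follows $\pi$ conditioned on not resetting. Then $a$ opens a poll, and the game ends within $d$ further moves. The expected payoff is $(1+x\varphi(a))/2$, where $\varphi(a)$ is the expected outcome of the poll and an ending in step 3 counts as outcome $0$.

Conditioning the belief changes the expected payoff by at most $2\eta|\mathcal P|/\gamma$, by Lemma 3(ii). Removing resets changes it by at most $d\eta$, by coupling the two experiments until the first reset. Therefore

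$$s\varphi(a)\ge u\text{ for all voting actions }a\quad\Longrightarrow\quad h\text{ has margin }u-2\varepsilon\text{ toward }s.\tag{4}$$

In case (a) the same formula holds with $\varphi(a)=s/4$. Since $1/4-2\varepsilon\ge1/8\ge u_0$, the claim follows. In case (b) we work backward through the block.

*Position $B$.* In a faithful successor, the next vote $x'$ satisfies $s\,\mathbb E x'\ge t_0$, conditionally on any preceding trajectory. For INC both successors are faithful, so

$$s\varphi(a)\ge\frac{\gamma t_0}{4K^2}\ge2u_1.$$

For TEST let $b^*$ be the faithful branch. Lemma 3(i) gives $\Pr(z_k=b^*)\ge K/(K+1)$. The poll counts only when $b=z_k$, and then the survival probability is $K^{-2}$ on both branches. On the unfaithful branch we use only $sx'\ge-1$. Thus

$$s\varphi(a)\ge\frac{\gamma}{8K^2}\Big(t_0\Pr(z_k=b^*)-\Pr(z_k\ne b^*)\Big)\ge\frac{\gamma}{8K^2}\cdot\frac{Kt_0-1}{K+1}\ge2u_1 .$$

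By (3), (4) and responsiveness, position $B$ leans $u_1$ toward $s$.

*Positions $B-i$ for $1\le i<d$.* The poll is short and the next position leans $u_i$. So $s\varphi(a)\ge(\gamma/4)\tanh(u_i/2T)\ge2u_{i+1}$, and this position leans $u_{i+1}$. In particular, the last $d$ positions all lean $u_d$ toward $s$.

*Positions $j\le B-d$.* The poll is the amplifier or its mirror, and it finishes before any machine step. Suppose the next $d$ positions lean $u\in[u_d,u_0]$ toward $s$. Then $s\varphi(a)\ge gu$, so the margin is at least $gu-2\varepsilon\ge g'u$. Position $j$ therefore leans $\min\{u_0,g'u\}$, which is at least $u$.

Repeating the last argument, if $d$ consecutive positions lean $u$, then the $d$ positions before them lean $\min\{u_0,g'u\}$. After $r$ such groups we reach position $1$ with lean $u_0$. ∎

For each $m\ge0$, fix an AOH $h_m$ at the first move of $U$ after the loader has produced $m$. For definiteness, take the trajectory in which every move is the same reset, every key and ignored coin is $0$, and every ballot is $1/2$. It has positive probability and is computable from $m$. Let $\mu_m(\pi)$ be the probability of voting $+1$ at $h_m$ minus the probability of voting $-1$.

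**Lemma 5.** *Suppose that at every AOH, $\pi$ is responsive and resets with probability at most $\eta$. If $U$ halts on $m$ with output $s$, then $s\mu_m(\pi)\ge t_0/2$. Consequently, $\pi$ is not $\delta$-computable for any $\delta<t_0/4$.*

*Proof.* Every faithful continuation from $h_m$ follows the finite run of $U$ on $m$. Apply Lemma 4 backward from the halting blocks. It shows that $\pi$ leans $u_0$ toward $s$ at $h_m$, so $s\mu_m(\pi)\ge(1-\eta)t_0\ge t_0/2$.

An approximation within total variation $\delta$ determines $\mu_m(\pi)$ within $2\delta<t_0/2$. The sign of this estimate, with ties broken toward $+1$, would be a total computable function of $m$ that agrees with $U$ wherever $U$ halts. No such function exists. ∎

**Proposition 1** (bounds on $T^*$).

*Proof.* For fair independent bits, $2M_n$ is a simple random walk $R_n$. We have $\mathbb E|R_{n+1}|-\mathbb E|R_n|=\Pr(R_n=0)$. Hence

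$$\mathbb E|R_N|=\sum_{n\ge0}\gamma^{n+1}\Pr(R_n=0)=\frac{\gamma}{\sqrt{1-\gamma^2}},$$

which proves the lower bound.

For any law, $\mathbb EM_N^2\le\mathbb EN/4=\gamma/(4(1-\gamma))$. Since $M_0=0$, Cauchy–Schwarz gives $\mathbb E|M_N|\le(\Pr(N\ge1)\,\mathbb EM_N^2)^{1/2}$. This is the first upper bound.

For the second, let $c=\frac12+\sqrt{\gamma/(8(1-\gamma))}$ and $v(x)=|x|+ce^{-|x|/c}$. This function is $C^2$, with $v''(x)=e^{-|x|/c}/c$. The increments in $W$ have mean zero, size at most $1$ and variance at most $1/4$. Taylor's theorem gives

$$(Wv)(x)\le v(x)+\frac{e^{1/c}}{8c}e^{-|x|/c}.$$

Since $c^2e^{-1/c}\ge(c-\frac12)^2=\gamma/(8(1-\gamma))$, we get $(1-\gamma)|x|+\gamma(Wv)(x)\le v(x)$. By induction $v_d\le v$, so $T^*\le v(0)=c$. ∎

**Theorem 1** (existence, and uniqueness above $T^*$).

*Proof.* The policy space is a countable product of simplices, so it is compact, connected and metrizable. Each $Q^\pi(h,a)$ is continuous in $\pi$, because truncation expresses it as a uniform limit of polynomials in finitely many coordinates.

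Let $\Sigma_H$ be the set of policies that satisfy (1) on the first $H$ moves. Given any policy, keep its moves after $H$ and recompute the earlier ones by backward induction. This is a continuous map onto $\Sigma_H$, so $\Sigma_H$ is nonempty, compact and connected. These properties pass to the decreasing intersection $\bigcap_H\Sigma_H$, which is the set of OBL policies.

For a bounded table $Y(h,a)$, let $\Phi(Y)=Q^{\operatorname{softmax}(Y/T)}$. OBL policies correspond to fixed points of $\Phi$. We claim that

$$\|\Phi(Y)-\Phi(Y')\|_\infty\le\frac{T^*}{T}\,\|Y-Y'\|_\infty.\tag{5}$$

Let $D=\|Y-Y'\|_\infty>0$ and $\pi_\lambda=\operatorname{softmax}((Y+\lambda(Y'-Y))/T)$. Then

$$\frac{d}{d\lambda}\log\pi_\lambda(a|h)=\frac{2D}{T}\,\xi(h,a),$$

where $\xi(h,\cdot)$ has mean zero under $\pi_\lambda(\cdot|h)$ and takes values in an interval of length one.

Start from any $(\tau,a)$ and follow $\pi_\lambda$. Let $S$ be the sum of $\xi$ over all later moves, and $S_d$ the sum over at most the first $d$ of them. We show by induction that $\mathbb E|x+S_d|\le v_d(x)$ for all $(\tau,a)$ and $x$. The case $d=0$ is immediate. If the game continues after $(\tau,a)$ with probability $\rho\le\gamma$, the induction hypothesis and Lemma 1 give

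$$\mathbb E|x+S_{d+1}|\le(1-\rho)|x|+\rho\,(Wv_d)(x)\le v_{d+1}(x).$$

By Fatou's lemma, $\mathbb E|S|\le T^*$.

Let $R$ be the payoff. Expand $q^{\pi_\lambda}(\tau,a)-\frac12=\mathbb E[R-\frac12]$ according to the number $n$ of later moves. The $n$th term is a finite sum whose derivative in $\lambda$ has size at most $(D/T)n\gamma^n$. So we may differentiate term by term, and

$$\Big|\frac{d}{d\lambda}q^{\pi_\lambda}(\tau,a)\Big|=\frac{2D}{T}\,\big|\mathbb E[(R-\tfrac12)S]\big|\le\frac{DT^*}{T}.$$

Integrating over $\lambda$ and averaging over the fixed belief proves (5).

For $T>T^*$, the map $\Phi$ is therefore a contraction. It has one fixed point, which lies within $(T^*/T)^n$ of $\Phi^n(0)$. Under the computability assumptions, each entry of $\Phi^n(0)$ can be computed to any precision by truncating the future in each of the $n$ applications. ∎

**Theorem 2** (failure below $T^*$).

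*Proof.* The function $T^*$ is a supremum of the polynomials $\gamma\mapsto\mathbb E|M_{N\wedge d}|$, so it is lower semicontinuous. We may therefore lower $\gamma$ slightly to a rational value while keeping $T<T^*(\gamma)$. A game for the lower value is also a game for the original one.

Build the polling game from the amplifier of Lemma 2, with one reset action and $L\ge e^{1/T}/\eta$. Let $\pi_0$ reset with probability $1-\eta$ and take each voting action with probability $\eta/L$.

Suppose (1) holds at $h$. Since $Q^\pi\in[0,1]$, the reset probability is at most $e^{1/T}/L\le\eta$. With margin $u$ toward $s$, each action voting $s$ is at least $e^{u/T}$ times as likely as each action voting $-s$. So $\pi$ is responsive at $h$. By Lemma 5, no OBL policy is $(t_0/8)$-computable.

It remains to count the OBL policies. There is an input $m$ on which $U$ does not halt, since otherwise $U$ itself would compute a total function. Fix $s$, and let $H$ be a large multiple of $B$. Take the policy in $\Sigma_H$ that always votes $s$ after move $H$. It resets with probability at most $\eta$ everywhere, is responsive on the first $H$ moves, and leans $u_0$ toward $s$ afterwards. Repeated use of Lemma 4(b) gives $s\mu_m\ge t_0/2$.

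Any limit point as $H\to\infty$ is an OBL policy that satisfies the same inequality. The two choices of $s$ thus give two different OBL policies. By Theorem 1 the set of OBL policies is connected, so there is a continuum of them. ∎

**Theorem 3** (uncomputable grounded policies).

*Proof.* Lower $\gamma$ to a rational value at most $1/4$. Set $T=\gamma/16$, which serves only to define leaning and the parameters. The short poll is its own mirror, and votes leaning $u$ toward $s$ give

$$s\,\mathbb E[\text{outcome}]\ge\frac\gamma4\tanh\frac{8u}\gamma=2u+o(u).$$

So it is an amplifier with $g=3/2$ and small $u_0$. Build the polling game from it, with $L=2$ and at least $2/\eta$ reset actions. The uniform $\pi_0$ then resets with probability at least $1-\eta$.

An ending in step 2 after a reset pays $0$, and every other payoff lies in $[3/8,5/8]$. Hence, for every policy $\pi$ and every voting action $a$,

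$$Q^\pi(h,\star)\le\tfrac58\gamma\le\tfrac5{32},\qquad Q^\pi(h,a)\ge\tfrac38(1-\gamma)\ge\tfrac9{32}.$$

A $\delta$-optimal grounded policy therefore resets with probability at most $8\delta$. If $h$ has margin at least $u_d$ toward $s$, it votes $-s$ with probability at most $\delta/u_d$. Choose $\delta>0$ with

$$8\delta\le\eta,\qquad \frac{2\delta}{u_d}\le\frac1{1+e^{u_0/T}},\qquad \delta<\frac{t_0}4.$$

The policy votes with probability at least $1/2$, so at such an $h$ it leans $u_0$ toward $s$. It is thus responsive everywhere, and Lemma 5 applies. ∎

**Corollary 1** (the opening move).

*Proof.* Given $m$, start at the first instruction of $U$ with an empty slot and ballot $1/2$. Give $z_1$ initial odds $K^{2m-1}$ and the other bits odds $1/K$. Lemmas 3 and 4 hold with initial counter value $c_1=m$. The proof of Lemma 5 then applies with the opening AOH, at key $0$, in place of $h_m$. Whenever $U$ halts with output $s$, every solution has $s\mu_m\ge t_0/2$. The proposed algorithm would therefore give a total computable function that agrees with $U$ wherever $U$ halts. ∎

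**Theorem 4** (the toy game).

*Proof.* Under the grounded belief, the player making guess $n$ regards $x_{n-1}$ as uniform. So her chance of matching it does not depend on her guess.

(a) Since $T<\gamma(1-\gamma)/2$, the equation

$$\mu=\tanh\frac{\gamma(1-\gamma)\mu}{2T}$$

has a positive solution, which tends to $1$ as $T\to0$. Let $\nu=\tanh((1-\gamma)\mu/2T)$. For $s=\pm1$, define $\pi^s$ as follows. Alice's light has mean $s\nu x_0$. Every guess has mean $s\mu\ell$, whatever else the guesser has seen.

Under $\pi^s$, changing guess $n$ does not affect later guesses. Its only effect on $Q$ comes from an ending at guess $n+1$, which has probability $\gamma(1-\gamma)$. So

$$Q(h,+1)-Q(h,-1)=\gamma(1-\gamma)s\mu\ell.$$

A binary softmax with gap $G$ has mean $\tanh(G/2T)$, so (1) holds at every guess. The light $\ell$ has value

$$(1-\gamma)\frac{1+s\mu\ell x_0}2+\gamma\frac{1+\mu^2}2,$$

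so (1) holds at Alice's first move too. The self-play and cross-play returns of $\pi^{+1}$ and $\pi^{-1}$ are, respectively,

$$\frac12\pm\frac{(1-\gamma)\mu\nu+\gamma\mu^2}{2},$$

which tend to $1$ and $0$. Under a cap, the last guesser is indifferent and plays uniformly. By backward induction, so does every earlier mover.

(b) Let $s=(-1)^H$. The last guesser strictly prefers $s\ell$, because of the bonus $\beta$. Suppose all guesses after guess $n$ equal $s\ell$. Guessing $s\ell$ rather than $-s\ell$ gains at least $\gamma(1-\gamma)(1-\beta)$ from an ending at guess $n+1$. It loses at most $(1-\gamma)\beta$ from an ending at guess $n$. The gain is larger, because $\beta<\gamma/(1+\gamma)$. Hence every guess is $s\ell$.

The expected bonus is now independent of $\ell$, so Alice strictly prefers $\ell=sx_0$. In self-play every match succeeds, and the return is at least $1-\beta$. The policies for caps $H$ and $H+1$ use opposite signs $s$. In cross-play every match fails, and the return is at most $\beta$. ∎
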